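# Tight Inverse-Ackermann Bounds for Static and Streaming Reduce on a Wafer-Scale Row

Claude

*Autonomous unpublished manuscript*

## Abstract

On a wafer-scale processor, a word crosses one link per cycle but loses $\lambda$ cycles whenever it leaves the network to be added. A Reduce on a row of $P$ processing elements therefore takes $P-1$ cycles plus an overhead. For the standard patterns with bounded link congestion, this overhead is polynomial in $P$. We determine its optimal value for data-oblivious algorithms in a synchronous cycle-level model with constant $\lambda$.

With a static, race-free routing, the optimal overhead of a scalar Reduce is $\Theta(\log P)$ for three colors and $(1+o(1))\lambda\log^*P$ for four. Each further color gains one level of the inverse Ackermann hierarchy. Matching the latency of a single message requires $P-1$ colors, but with one extra cycle, $\alpha(P)\pm O(1)$ colors are necessary and sufficient. The same hierarchy governs long streams. If an element arrives every $k$ cycles, for a fixed integer $k\ge2$, the optimal overhead is $(1+o(1))\lambda\,\alpha_{k+1}(P)$, even with reconfiguration, multicast, and coding. Finally, a static scalar AllReduce needs one more color than Reduce to reach the same level, and on a square grid nine colors give constant overhead.

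## 1 Introduction

### 1.1 Motivation

Reductions along a row of processing elements (PEs) lie on the critical path of iterative solvers [16, 17] and language model inference [12] on the Cerebras Wafer-Scale Engine (WSE). Luczynski et al. [15] studied these collectives systematically, and two of their patterns mark the extremes. In *Star*, every PE sends directly to the root. A scalar then arrives as quickly as a single message from the far end, but $P-1$ messages share the last link. In *Chain*, every link carries one message, but the partial sum stops at every PE.

We ask how close a Reduce can come to the latency of Star if only a few messages may share a link. The restriction arises in two ways. Without reconfiguration, every route through a router occupies one of its few *colors*. And when an application produces a new element every $k$ cycles, a link can carry only $k$ words per element.

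### 1.2 Limitations of state-of-the-art

Existing designs lower the overhead by lowering the depth of the reduction tree. Two-Phase [15] places two messages on a link and has overhead $\Theta(\sqrt P)$. The $K$-tree of WaferLLM [12] uses $K$ phases, which gives $\Theta(KP^{1/K})$ with equal groups. A binary tree reaches $\Theta(\log P)$, with $\log_2P$ messages on some link. Minimizing depth cannot lead much further, since a rootward tree of congestion $K$ and depth $D$ has at most $\binom{K+D}{K}$ vertices [9].

The Auto-Gen algorithm and the lower bound of [15] both use a cost formula that adds the largest distance to a charge for the largest depth. These two maxima need not occur at the same PE.

### 1.3 Key Insights and Contributions

A PE that is $y$ links closer to the root than the far end can spend $y$ more cycles on stops. Accounting for this turns Pascal's recurrence into Ackermann's. Write $\alpha_2=\lceil\log_2\rceil$, $\alpha_3=\log^*$, and so on, and let $\alpha$ be the inverse Ackermann function. All results concern data-oblivious algorithms in the model of Section 3.

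1. **Algorithm.** We introduce *Cascade* Reduce. Among all rootward trees of a given congestion, it has exactly the shortest critical path (Theorem 4.3). With three static colors it reduces vectors of length $B$ in $2B+P+O(\log P)$ cycles, where Two-Phase has the additive term $\Theta(\sqrt P)$.

2. **Static Routing.** For a fixed number $c\ge4$ of static colors, the optimal overhead of a scalar Reduce is $(1+o(1))\lambda\alpha_{c-1}(P)$ (Theorem 4.10). The overhead $\lambda$ of Star requires $P-1$ static colors, while any larger constant requires $\alpha(P)\pm O(1)$ (Theorem 4.12).

3. **Latency versus Throughput.** For a fixed integer period $k\ge2$ and streams of at least $P^2$ elements, the optimal overhead is $(1+o(1))\lambda\alpha_{k+1}(P)$ (Theorem 4.11). At half the link bandwidth, this is about $\lambda\log^*P$. The lower bound permits reconfiguration, messages in both directions, multicast, and arbitrary coding across elements.

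4. **AllReduce and 2D.** A static scalar AllReduce with $c\ge5$ colors, for fixed $c$, has optimal overhead $(1+o(1))\lambda\alpha_{c-2}(P)$ (Theorem 5.1). On a square grid, a scalar Reduce to a corner has constant overhead with nine static colors (Theorem 6.1).

### 1.4 Limitations of the Proposed Approach

Our results are analytical, and we report no hardware measurements. The model assumes a common clock and ignores thermal stalls and software overheads. Our improvements concern the term added to the unavoidable distance $P-1$. The additive constants in the asymptotic bounds are not optimized, so Section 4.6 gives exact values at a realistic size. The color lower bounds apply only to static routings as defined in Section 3. We do not determine the optimum for period $1$ or for non-integer periods.

## 2 Background

### 2.1 Communication Collectives

Every PE holds $B$ words. A *Reduce* delivers their elementwise sum to a root, and an *AllReduce* delivers it to all PEs. The case $B=1$ is called *scalar*. Words form a finite commutative monoid with at least two elements, such as 32-bit integers under addition or maximum. We call its neutral element zero.

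### 2.2 Wafer-Scale Engine

We follow the description in [15]. Each PE is attached by a *ramp* to a router of a 2D mesh. Words travel as *wavelets*, which routers can multicast. A router forwards a wavelet according to its color, regardless of where it came from, and the CS-2 has 24 colors. To avoid races, a router accepts each color from one direction at a time. With ramp latency $T_R$, a stop at a PE costs $\lambda=2T_R+1$ cycles. On the CS-2, $\lambda=5$.

### 2.3 The Ackermann Hierarchy

Let $f^{(m)}$ denote the $m$-fold iterate of $f$. As in [1], define for integers $x\ge0$
$$A_1(x)=2x,\qquad A_{K+1}(x)=A_K^{(x)}(1),$$
$$\alpha_K(P)=\min\{x: A_K(x)\ge P\},\qquad \alpha(P)=\min\{K: A_K(3)\ge P\}.$$
Each $A_K$ is increasing, and $A_{K+1}(x)\ge A_K(x)\ge 2x$. Consequently,
$$A_{K+1}(x)=A_K(A_{K+1}(x-1))\ge A_K(x+1)\qquad\text{for }x\ge3. \tag{1}$$

## 3 Performance Model

We use the hardware parameters of [15] but count cycles directly. The PEs of a row are numbered $0,\dots,n$, where $n=P-1$. The root is PE $n$, and *forward* means toward the root. Throughout, $\lambda\ge2$ is a constant integer.

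**Timing.** A wavelet sent in cycle $t\ge0$ becomes available at a receiver $m$ links away in cycle $t+m+\lambda$, or later if it stalls. In each cycle, a directed link carries at most one wavelet, a PE sends at most one, and at most one becomes available at a PE. A wavelet holds one word, which may be any function of the data available at its sender. Our algorithms never stall and use one addition per received wavelet.

All algorithms are *oblivious*: the senders, receivers, and timing of wavelets do not depend on the data.

**Overhead.** A scalar collective on a row that finishes in cycle $T$ has *overhead* $s=T-n$. In a *stream of period $k$*, element $i\in\{0,\dots,B-1\}$ appears at every PE in cycle $ki$. The stream has overhead $s$ if, for every $i$, the root has the $i$-th sum by cycle $ki+T$, where $T=n+s$. For $P\ge2$, we always have $s\ge\lambda$.

**Static routing.** A *route* consists of one sender, a set of receivers, and a tree of routers connecting them. In a *static routing*, every wavelet follows a fixed route of its sender, and routes that share a router have different colors. This is the race-free rule of Section 2.2 without reconfiguration. On a row, routes are intervals, so $c$ colors suffice exactly when no router lies on more than $c$ routes.

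**Phases.** A wavelet sent forward by PE $y$ in cycle $t$ has *phase* $t-y$. Without stalls, it reaches a link or receiver at a time equal to its phase plus an offset that depends only on that location. Hence two forward wavelets with a common link or receiver collide exactly when their phases agree.

## 4 1D Reduce

We first find the best forward trees and adapt them to streams. We then prove lower bounds that hold beyond trees.

### 4.1 Forward Trees

In a *forward tree*, each PE $y<n$ has a parent $p(y)>y$. Let $d(y)$ be the depth of $y$. Its *level* $\ell(y)$ is the number of tree edges crossing the link $(y,y+1)$, and the *congestion* is the largest level. The value of PE $y$ needs $n-y+\lambda d(y)$ cycles to reach the root. The critical path thus has length $n+\sigma$, where
$$\sigma=\max_y\,(\lambda d(y)-y)$$
is the *excess* of the tree. A single PE has congestion and excess zero. The tree is *nested* if $x<y<p(x)$ implies $p(y)\le p(x)$. Nested trees are the pre-order trees of [15].

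**Lemma 4.1.** *Every forward tree can be replaced by a nested one without increasing any depth or level. In a nested tree:*

*(a) if $x<y<p(x)$, then $d(y)\ge d(x)$ and $\ell(y)>\ell(x)$;*

*(b) if $p(y)\ne n$, then $\ell(p(y))\le\ell(y)$.*

*Proof.* Let $p'(y)$ be the least $z>y$ with $d(z)<d(y)$. No level increases because $p'(y)\le p(y)$. No depth increases because $d$ drops along each new edge. If $x<y<p'(x)$, then $d(y)\ge d(x)>d(p'(x))$, so $p'(y)\le p'(x)$.

For (a), the path from $y$ to the root cannot jump over $p(x)$, so $y$ is a proper descendant of $p(x)$. Every edge crossing $(x,x+1)$ ends at $p(x)$ or beyond. It therefore crosses $(y,y+1)$, as does the edge of $y$.

For (b), an edge that jumps over $p(y)$ starts before $y$, so it crosses $(y,y+1)$. These edges and the edge of $p(y)$ account for $\ell(p(y))$, and the edge of $y$ also counts toward $\ell(y)$. ∎

**Lemma 4.2.** *A nested tree with congestion at most $K$ and excess at most $\sigma$ yields a static Reduce with $K+1$ colors that finishes by cycle $n+\sigma+KB-1$.*

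*Proof.* Router $z$ lies on its own route and on at most $K$ routes that enter from $z-1$. Hence $K+1$ colors suffice.

PE $y$ sends its partial sum of element $i$ in cycle $t(y)+i$, where
$$t(y)=y+\sigma-\lambda d(y)+(K-\ell(y))B\ \ge0 .$$
This wavelet is available at $p=p(y)$ in cycle $p+\sigma-\lambda d(p)+(K-\ell(y))B+i$. If $p\neq n$, this is at most $t(p)+i$ by Lemma 4.1(b). If $p=n$, it is at most $n+\sigma+KB-1$.

If the edges of $x<y$ share a link or receiver, then $x<y<p(x)$. Lemma 4.1(a) gives $t(x)-x\ge t(y)-y+B$, so their wavelets have different phases. ∎

### 4.2 Cascade Reduce

For integers $K,s\ge0$, let $N_K(s)=1$ if $K=0$ or $s<\lambda$. Otherwise, let
$$N_K(s)=N_K(s-\lambda)+N_{K-1}\bigl(s+N_K(s-\lambda)\bigr). \tag{2}$$
Without the inner occurrence of $N_K(s-\lambda)$, this would be Pascal's rule. That term is the head start of the PEs near the root.

**Theorem 4.3.** *A forward tree on $P$ PEs with congestion at most $K$ and excess at most $s$ exists if and only if $P\le N_K(s)$. It can be chosen nested.*

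*Proof.* By Lemma 4.1 it suffices to consider nested trees. We use induction on $K$ and, for fixed $K$, on $s$. The cases $P=1$, $K=0$, and $s<\lambda$ are immediate.

We split the tree as Auto-Gen does [15]. Let $i-1$ be the smallest child of the root. By nestedness, no edge jumps over it. Removing its edge leaves a *far* tree on $0,\dots,i-1$ and a *near* tree on $i,\dots,n$. Conversely, joining any two nested trees in this way gives a nested tree. Its congestion and excess are
$$\max(K_{\rm far},\,K_{\rm near}+1)\qquad\text{and}\qquad\max(\sigma_{\rm far}+\lambda,\ \sigma_{\rm near}-i).$$
So the desired tree exists exactly when some $1\le i<P$ satisfies $i\le N_K(s-\lambda)$ and $P-i\le N_{K-1}(s+i)$. The induction hypothesis implies that $N_{K-1}$ is nondecreasing. The best choice is therefore $i=\min(P-1,N_K(s-\lambda))$, and it succeeds exactly when $P\le N_K(s)$. ∎

*Cascade* is the tree from this proof for the least feasible $s$, scheduled by Lemma 4.2. It can be generated in $O(KP)$ time by tabulating (2) for $s\le\lambda P$, with values capped at $P$. For $K=1$ it is Chain. For $K=2$ it resembles Two-Phase with groups that grow geometrically toward the root.

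**Lemma 4.4.** *Let $s_0=2\lambda^3$. For all integers $h\ge0$:*

*(a) $N_K(s_0+\lambda^2h)\ge\lambda^2A_K(h)$ if $K\ge2$;*

*(b) $N_K(s_0+\lambda h)\ge\lambda^2A_K(h)$ if $K\ge3$.*

*Proof.* Since $N_1(s)=\lfloor s/\lambda\rfloor+1$, recurrence (2) gives $N_2(s)\ge(1+1/\lambda)N_2(s-\lambda)$. Thus $N_2(\lambda^2m)\ge2^m$. Taking $m=2\lambda+h$ proves (a) for $K=2$.

As (b) implies (a), it remains to derive (b) for $K$ from (a) for $K-1$. For $h=0$ we have $N_K(s_0)\ge N_1(s_0)\ge\lambda^2$. For $h\ge1$, recurrence (2) and induction on $h$ give
$$N_K(s_0+\lambda h)\ge N_{K-1}\bigl(s_0+\lambda^2A_K(h-1)\bigr)\ge\lambda^2A_{K-1}(A_K(h-1))=\lambda^2A_K(h).\qquad∎$$

With $K+1$ static colors, we obtain
$$T_{\rm Cascade}\le n+KB-1+2\lambda^3+\begin{cases}\lambda^2\lceil\log_2P\rceil&\text{if }K=2,\\ \lambda\,\alpha_K(P)&\text{if }K\ge3.\end{cases} \tag{3}$$

### 4.3 Streaming Cascade

At period $k$, a forward tree can have congestion at most $k$. We gain one more level of the hierarchy by moving the innermost chains to the idle backward links.

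Call a scalar schedule *$k$-periodic* if each PE sends at most one wavelet, and any two wavelets use a common directed link or receiver only in cycles that differ modulo $k$. Repeating such a schedule every $k$ cycles reduces a stream with the same overhead. Fix $k\ge2$ and let $\Lambda=k\lambda$.

**Lemma 4.5.** *Suppose a nested tree has congestion at most $k$ and satisfies $\Lambda d(y)-y\le\sigma$ for all $y$. Then there is a $k$-periodic schedule with overhead at most $\sigma+k+\lambda$ whose forward phases avoid some residue class modulo $k$.*

*Proof.* Call the PEs of level $k$ *turned*. By Lemma 4.1(a), a turned PE $y$ has parent $y+1$. PE $0$ has level $1$ and is not turned. Every PE $0<y<n$ has exactly $\ell(y-1)+1-\ell(y)$ children.

Consider a maximal run $z+1,\dots,z+g$ of turned PEs. The count of children shows that $\ell(z)=k-1$, that $z+1$ is a leaf, and that every later PE of the run has its predecessor as its only child. Replace the edges leaving the run by the backward chain
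$$z+g\to\dots\to z+1\to z,$$
and do so for all runs. Originally, $z$ had at most one child, unless $z-1$ is turned, in which case it had $z-1$ and one other. So $z$ keeps at most one forward child.

In what follows, depths and levels refer to the original tree. An unturned PE $y<n$ sends in cycle
$$t(y)=y+\sigma+1+\Lambda-\Lambda d(y)+k-\ell(y)\ \ge 0.$$
Since $\Lambda\ge\lambda$, Lemma 4.1(b) shows that its wavelet reaches the parent in time. The root finishes by cycle $n+\sigma+k+\lambda$. The phase of $y$ is congruent to $\sigma+1-\ell(y)$ modulo $k$, where $1\le\ell(y)\le k-1$. By Lemma 4.1(a), forward wavelets with a common link or receiver have different residues. The residue $\sigma+1$ is unused.

It remains to time the backward chains. No PE of the run is the parent of $z$, so $z<z+g<p(z)$. Lemma 4.1(a) gives $d(z+1)=d(z+g)+g-1\ge d(z)+g-1$. Together with $\Lambda d(z+1)\le z+1+\sigma$, this yields
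$$t(z)\ge\Lambda g+1\ge(\lambda+1)g+1 .$$
The chain takes $(\lambda+1)g$ cycles, so it may start in cycle $0$ or $1$. At least one choice avoids, modulo $k$, the forward arrival at $z$. Each backward link is used at most once, and each turned PE receives at most once. ∎

**Lemma 4.6.** *For every fixed $k\ge2$, a stream of period $k$ and any length can be reduced with overhead $\lambda\alpha_{k+1}(P)+O(1)$.*

*Proof.* Let $s_1=2\Lambda^3+2k+\lambda$. We show by induction on $h$ that every $P\le\Lambda^2A_{k+1}(h)$ admits a $k$-periodic schedule with overhead at most $s_1+\lambda h$. For $h=0$, use Chain.

For $h\ge1$, let $a=A_{k+1}(h-1)$ and $i=\Lambda^2a$. We may assume $P>i$. PEs $0,\dots,i-1$ reduce to PE $i-1$ by induction. That PE sends one long wavelet to the root, where it is available by cycle $n+s_1+\lambda h$.

There are at most $\Lambda^2A_k(a)$ remaining PEs. Apply Theorem 4.3 and Lemma 4.4(a) with $\Lambda$ in place of $\lambda$. This gives a tree on these PEs that satisfies Lemma 4.5 with $\sigma=2\Lambda^3+i$. Delay its schedule by fewer than $k$ cycles so that the long wavelet falls into the unused residue class. It then finishes by cycle $(n-i)+\sigma+2k+\lambda=n+s_1$. ∎

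### 4.4 Lower Bound

Data from the far end can stop only a few times, so it must bypass a long interval. Data from the start of that interval must in turn bypass a long subinterval, and it lacks the time to go back and join the earlier wavelets. Each repetition of this argument adds about one wavelet per element to some link.

Fix an algorithm for a stream of length $B$ with overhead $s$. A scalar Reduce is the case $B=1$. Give PE $y$ the *position* $y+s$, so that positions run from $s$ on the left to $T=n+s$ at the root.

A *path from $x$* is a sequence of wavelets in which the first is sent from position $x$, each later one is sent by a PE where its predecessor is already available, and the last is received by the root. If a path has $m$ wavelets and has a sender at position $x'\le x$, it takes at least
$$(x-x')+(T-x')+\lambda m=T+x-2x'+\lambda m \tag{4}$$
cycles. The first lemma extracts short paths from any algorithm, including one that mixes different elements.

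**Lemma 4.7.** *For each position $x<T$ there is a family $\mathcal F_x$ of $B$ wavelet-disjoint paths from $x$. These paths contain at most $Bx/\lambda$ wavelets in total, all sent from positions greater than $x/2$.*

*Proof.* Set the inputs of all other PEs to zero. Form the acyclic graph whose nodes are the inputs $a_i$ at position $x$, the wavelets, and the outputs $o_i$. Input $a_i$ is created in cycle $ki$ and output $o_i$ in cycle $ki+T$. Draw an edge $v\to w$ if $v$ is available where and when $w$ is created. Every non-input node is a function of its predecessors, and $o_i=a_i$.

Delete the wavelets sent from positions at most $x/2$. Let $C$ be a set of nodes that meets every remaining input–output path. We claim that the values on $C$, in the original execution, determine the inputs.

Suppose two input sequences give the same values on $C$ and first differ at index $i$. Then $o_i$ differs. Following differing predecessors leads back to an input $a_{i'}$ with $i'\ge i$. The resulting path avoids $C$. It lasts at most $T$ cycles, so by (4) it contains no deleted wavelet. This contradicts the choice of $C$.

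Each node holds one word, so $|C|\ge B$. By Menger's theorem, the remaining graph has $B$ node-disjoint input–output paths. They use each input and each output once, so their durations sum to $BT$. By (4) with $x'=x$, a path with $m$ wavelets lasts at least $T-x+\lambda m$ cycles. Summing over the paths proves the lemma. ∎

Define
$$F_1(u)=16u,\qquad F_{j+1}(u)=F_j^{(u^2)}(16u).$$
A *$j$-block* is an interval of positions $[u,F_j(u))$. A $(j+1)$-block thus consists of $[u,16u)$ followed by $u^2$ consecutive $j$-blocks.

A wavelet *skips* an interval if its sender lies to the left of the interval and one of its receivers lies to the right. If a path starts to the left of an interval $I\subseteq[s,T)$ and has no sender in $I$, then its last wavelet sent from the left of $I$ skips $I$. Let $h=\lceil s/\lambda\rceil$.

**Lemma 4.8.** *If $j\ge1$ and $T\ge F_j^{(h+1)}(16s)$, then some $1$-block contained in $[16s,T)$ is skipped by at least $\left(j-1+\frac1{3s}\right)B$ wavelets. If $B=1$, it is skipped by $j$ wavelets with distinct senders.*

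*Proof.* We choose blocks $I_j\supset\dots\supset I_1$, where $I_i$ is an $i$-block.

The interval $[16s,T)$ contains $h+1$ disjoint $j$-blocks, and $\mathcal F_s$ has at most $Bh$ wavelets. Choose a block $I_j$ from which at most $Bh/(h+1)$ of them are sent. At least $B/(h+1)\ge B/(2s)$ paths have no sender in $I_j$, and each supplies a wavelet that skips it.

Suppose $I_{i+1}$ has been chosen and starts at $u$. The family $\mathcal F_{2u}$ has at most $2uB$ wavelets. Among the $u^2$ sub-blocks of $I_{i+1}$, choose $I_i$ so that at most $2B/u$ of these wavelets are sent from $I_i$. At least $(1-2/u)B$ paths then supply a wavelet that skips $I_i$. By Lemma 4.7, the senders of these wavelets lie in $I_{i+1}$. All wavelets found earlier skip $I_{i+1}$, so they also skip $I_i$ and have different senders from the new ones.

The left endpoints $u$ are at least $16s$ and grow by a factor of at least $16$ in each step. The terms $2/u$ therefore sum to at most $2/(15s)$. The number of wavelets found is at least
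$$\left(\frac1{2s}+j-1-\frac2{15s}\right)B\ \ge\ \left(j-1+\frac1{3s}\right)B .$$
For $B=1$, each of the $j$ steps supplies a wavelet with a new sender. ∎

**Lemma 4.9.** *Suppose $T<F_j^{(h+1)}(16s)$. If $j=1$, then $s=\Omega(\log P)$. If $j\ge2$, then*
$$\alpha_{j+1}(P)\le s/\lambda+O(\log^*s),$$
*with a constant independent of $j$.*

*Proof.* Note that $P\le T$. For $j=1$ we get $P\le16^{h+2}s$, which suffices.

For $j\ge2$, we claim that $F_j(u)^3\le A_j(u^3)$ whenever $u\ge16$. The case $j=2$ holds because
$$\log_2\bigl(F_2(u)^3\bigr)=12u^2+12+3\log_2u\le u^3 .$$
For the inductive step, iterate the claim for $j$ and use $(16u)^3\le A_3(u)\le A_{j+1}(u)$:
$$F_{j+1}(u)^3\le A_j^{(u^2)}\bigl((16u)^3\bigr)\le A_j^{(u^2)}\bigl(A_{j+1}(u)\bigr)=A_{j+1}(u^2+u)\le A_{j+1}(u^3).$$
Now let $m=\alpha_3((16s)^3)=O(\log^*s)$. Iterating the claim once more gives
$$P\le A_j^{(h+1)}\bigl((16s)^3\bigr)\le A_j^{(h+1)}\bigl(A_{j+1}(m)\bigr)=A_{j+1}(h+1+m).\qquad∎$$

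For fixed $j\ge2$ and $P\to\infty$, the conclusion implies $s\ge(1-o(1))\lambda\alpha_{j+1}(P)$. We can now match both upper bounds.

**Theorem 4.10.** *The optimal overhead of a scalar Reduce on a row with $c$ static colors is $\Theta(P)$ for $c=2$, is $\Theta(\log P)$ for $c=3$, and is $(1+o(1))\lambda\alpha_{c-1}(P)$ for every fixed $c\ge4$.*

*Proof.* The upper bounds follow from Chain and from (3) with $K=c-1$.

A *triple* is a set of three consecutive non-root PEs. Suppose $r$ routes with distinct senders outside a triple contain all three of its routers. Then $r+2$ colors are needed. Indeed, the middle PE has a route through the router of a neighbor, and that neighbor has a route of its own.

For $c=2$, it follows that no wavelet advances by four or more links. Hence $s\ge\lambda n/3$.

For $c\ge3$, let $j=c-2$ and suppose $T\ge F_j^{(h+1)}(16s)$. By Lemma 4.8, some block $[u,16u)$ is skipped by $j$ wavelets with distinct senders. The block contains $3u+1$ disjoint triples to the right of $2u$. The path in $\mathcal F_{2u}$ has at most $2u$ wavelets, so one of these triples contains none of its senders. That triple is skipped by a further wavelet, whose sender lies inside the block. Thus $j+3=c+1$ colors are needed, a contradiction. Lemma 4.9 now gives the bound. ∎

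**Theorem 4.11.** *For every fixed integer $k\ge2$, the optimal overhead for reducing a stream of period $k$ and length $B\ge P^2$ on a row is $(1+o(1))\lambda\alpha_{k+1}(P)$. The lower bound holds for all oblivious algorithms, without restrictions on colors or reconfiguration.*

*Proof.* Lemma 4.6 gives the upper bound. For the lower bound we may assume $s\le P/6$, so that $B>3sT$.

Suppose $T\ge F_k^{(h+1)}(16s)$, and take the block $[u,16u)$ from Lemma 4.8 with $j=k$. All wavelets that skip it cross the forward link $(2u,2u+1)$. Each path of $\mathcal F_{2u}$ also crosses this link, using a wavelet sent from $(u,2u]$. The link therefore carries at least $kB+B/(3s)>kB+T$ wavelets. This is impossible, because the last sum is due in cycle $k(B-1)+T$. Lemma 4.9 with $j=k$ completes the proof. ∎

### 4.5 Matching Star

We next fix the overhead and ask how many colors it takes.

**Theorem 4.12.** *For a static scalar Reduce on a row of $P\ge2$ PEs, the least number of colors that permits overhead $\lambda$ is $P-1$. For every fixed integer $s>\lambda$, the least number that permits overhead $s$ is $\alpha(P)\pm O(1)$.*

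*Proof.* **Overhead $\lambda$.** Star attains this with $P-1$ routes, all used in cycle $0$. Conversely, we show by induction on $y<n$ that in cycle $n+\lambda-y$ the root receives a wavelet that PE $y$ sent in cycle $0$. All later cycles up to the deadline are occupied by wavelets that other PEs sent in cycle $0$. None of those lies on a path from PE $y$. Hence a path from PE $y$ must end by cycle $n+\lambda-y$, so it is a single wavelet sent in cycle $0$ and arrives in exactly that cycle. Thus $P-1$ routes meet at the root.

**Lower bound for fixed $s$.** We may assume that $c\ge4$ colors are used. The proof of Theorem 4.10 and Lemma 4.9 give $P\le A_{c-1}(C)$, where $C\ge3$ is independent of $c$ and $P$. By (1), $P\le A_{c+C-4}(3)$. Hence $c\ge\alpha(P)-O(1)$.

**Upper bound for $s=\lambda+1$.** Let $K=\max(3,\alpha(P))$ and $g=2\lambda^3+3\lambda+K$. If $n\le g$, use Star. Otherwise:

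- PEs $0,\dots,\lambda-2$ send to the root in cycle $0$.
- PEs $\lambda-1,\dots,g-1$ send to PE $g$ in cycle $0$. Their wavelets are available by cycle $g+1$, when PE $g$ sends its partial sum to the root.
- PEs $g+1,\dots,n$ run Cascade with congestion $K$.

The wavelets in the first two items have distinct phases. Those that go to the root have phases between $2-\lambda$ and $1$, so they arrive by cycle $n+\lambda+1$. Since $\alpha_K(P)\le3$, bound (3) shows that the Cascade has overhead less than $g$ on its own interval. It thus finishes before cycle $n$, and all its phases are below $-\lambda$. No collision occurs.

Each router up to $g$ lies on at most $g+1$ routes. Each later router lies on at most $\lambda+K+1\le g+1$. Hence $g+1=\alpha(P)+O(1)$ colors suffice. ∎

### 4.6 Comparison

Table 1 evaluates (2) for a row of the size used in [15]. For comparison, it lists the charge $\lambda D$ for the smallest depth $D$ possible at the same congestion, which is the least $D$ with $\binom{K+D}{K}\ge P$.

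**Table 1.** Cycles beyond the distance for $P=512$ and $\lambda=5$. The scalar schedule of Lemma 4.2 adds at most $K-1$ cycles to the excess.

| Congestion $K$ | Static colors | $\lambda D$ at minimum depth | Excess of Cascade |
|---|---|---|---|
| 1 | 2 | 2555 | 2555 |
| 2 | 3 | 155 | 80 |
| 3 | 4 | 65 | 22 |
| 4 | 5 | 45 | 14 |

For example, $N_2(79)=476$ and $N_2(80)=512$, while $N_3(21)=467$ and $N_3(22)=533$. Two-Phase also has congestion $2$, and its excess is about $215$. The binary tree has excess $45$ at congestion $9$.

These values are consistent with the lower bound of [15], which concerns a formula that charges for the full depth. Cascade is deep, but only at PEs that have time to spare.

## 5 1D AllReduce

An AllReduce must also carry information across the row in the opposite direction. Under static routing, this costs one color, and Reduce-then-Broadcast is asymptotically optimal.

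**Theorem 5.1.** *The optimal overhead of a scalar AllReduce on a row with $c$ static colors is $\Theta(\log P)$ for $c=4$ and $(1+o(1))\lambda\alpha_{c-2}(P)$ for every fixed $c\ge5$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. The PEs on either side of $m$ run Cascade with $K=c-2$, toward $m-1$ and $m+1$ respectively. These two PEs send their sums to $m$ in different cycles, and $m$ multicasts the total. Every router lies on at most $K+2$ routes. The time is $n+O(1)$ plus the larger overhead of the two Cascades, so (3) gives the upper bound.

For the lower bound, view the algorithm as a Reduce to PE $n$. Let $j=c-3$ and suppose $T\ge F_j^{(h+1)}(16s)$. Take the block $[u,16u)$ and its $3u+1$ triples as in the proof of Theorem 4.10.

The result at PE $0$ depends on the input of PE $n$. So some sequence of at most $s/\lambda\le u$ wavelets leads from PE $n$ to PE $0$. Choose a triple that contains no sender of this sequence or of $\mathcal F_{2u}$. It is crossed by $j+1$ routes with distinct senders on its left and by one route with its sender on the right. Thus $j+4=c+1$ colors are needed, a contradiction. Lemma 4.9 gives the bound. ∎

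## 6 2D Collectives

### 6.1 Diagonal Reduce

On a row, nested edges compete for the same routers. On a grid, they can run side by side.

**Theorem 6.1.** *On an $(n+1)\times(n+1)$ grid, a scalar Reduce to a corner takes $2n+O(1)$ cycles with nine static colors.*

*Proof.* Place the root at $(n,n)$. For each $i$, the segments $(0,i),\dots,(i,i)$ and $(i,0),\dots,(i,i)$ reduce to $(i,i)$ along Two-Phase trees. These have congestion at most $2$ and depth $O(\sqrt{i+1})$. Three colors suffice for all horizontal segments and three for all vertical ones.

On the diagonal we use a nested binary tree $\mathcal D_0$, defined recursively. In $\mathcal D_j$, the last index of the given interval is the root. The first $2^j$ other indices, or all of them if there are fewer, form a balanced binary subtree in post-order. Any remaining indices form a second subtree $\mathcal D_{j+1}$. Indices in $\mathcal D_j$ are at least $2^j-1$. Its root and its first subtree lie at depth at most $2j+1$ in $\mathcal D_0$. Hence index $i$ has depth $O(\log(i+2))$.

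Route the edge $i\to p$ along $(i,i)\to(p,i)\to(p,p)$. Consider two edges $i\to p$ and $i'\to p'$ with $i'<i$ and no common endpoint. Their routes can meet only if $i'<i<p'<p$, which nestedness excludes. The tree has maximum degree three, so a proper edge coloring with three more colors suffices.

For $v=(a,b)$, let $y(v)=a+b$. This value increases by one along every link we use, so phases work as on a row. The depth of $v$ in the combined tree is $d(v)=O(\sqrt{y(v)+1})$. With $\Lambda=9(\lambda+1)$, it follows that $\sigma=\max_v(\Lambda d(v)-y(v))=O(1)$.

Let $\gamma(v)\in\{0,\dots,8\}$ be the color of the route of $v$. PE $v$ sends in cycle
$$y(v)+\sigma-\Lambda d(v)+\gamma(v)\ \ge0 .$$
Since $\Lambda\ge\lambda+8$, each wavelet reaches its parent in time, and the root finishes by cycle $2n+\sigma$. Wavelets that share a router have different colors, so their phases differ modulo $9$. ∎

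### 6.2 Concurrent Rows

In a matrix–vector product, all rows reduce at the same time. The second dimension then gives no asymptotic gain.

**Corollary 6.2.** *Suppose each row of an $M\times P$ grid reduces its own stream to its last PE, with a common fixed integer period $k\ge2$ and length $B\ge P^2$. The optimal overhead is $(1+o(1))\lambda\alpha_{k+1}(P)$, even if rows exchange and mix their data.*

*Proof.* For the upper bound, apply Lemma 4.6 to each row. For the lower bound, give all PEs of a column the same position. Bound (4) remains valid. The proof of Lemma 4.7 applies to the $MB$ inputs of a column if we select a differing input with the earliest release time. It yields $MB$ paths, so Lemma 4.8 holds with $MB$ in place of $B$. The forward links between two adjacent columns carry at most $M(kB+T)$ wavelets, and the proof of Theorem 4.11 goes through. ∎

## 7 Related Work

### 7.1 Reduce on the WSE

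Luczynski et al. [15] introduced **Two-Phase and Auto-Gen**. We take from them the hardware parameters, the pre-order trees, and the split at the root's last message. They also observed that Star, used earlier by Rocki et al. [17], pipelines perfectly for scalars.

He et al. [12] made the **number of routes per core** an explicit resource and designed the $K$-tree around it. The binary tree in SpaDA [10] spends one color per tree level and dimension. Renschler et al. [16] use a two-level AllReduce with nearly equal segments in a conjugate gradient solver. They also mention simulated speedups from tree-based schedules, which we know only through their summary. We are not aware of an earlier subpolynomial overhead bound for a row at constant congestion.

### 7.2 Bypass Links and Delay Models

Dally's **express cubes** [6] add long channels so that latency approaches the wire delay. The theory of **virtual path layouts** determines the trade-off between congestion and the maximum number of hops on a chain [9]. Its binomial recurrence also underlies checkpointing [11].

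Giving more stages to less critical inputs is a familiar idea in **circuit design**, for example in carry-skip adders with unequal groups [14] and in repeater trees [4]. Our contribution is the optimal trade-off when this idea meets a bound on the routes or traffic at every router or link.

### 7.3 Inverse-Ackermann Trade-offs and Coding

The functions $\alpha_K$ appear in **range queries and prefix circuits** [2, 5, 19], where total size is traded against a uniform hop bound for many source–sink pairs. Our problem has a single sink, and the hierarchy comes from a hop budget that grows with position. This mechanism is closer to the Ackermannian length of **controlled decreasing sequences** [7]. The blocks of Section 4.4 follow the construction of the Schreier families [3].

**Network coding** can outperform routing under deadlines, even for one source [18]. A lower bound for trees alone would therefore not give Theorem 4.11. The first-difference argument in Lemma 4.7 is in the spirit of the network sharing bound [13], combined with the usual passage from cuts to disjoint paths [8].

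## 8 Conclusion

For oblivious algorithms on a synchronous row, we determined how closely Reduce can approach the distance bound, both for scalars with few static colors and for long streams with a fixed integer period of at least two. In both settings the answer follows the inverse Ackermann hierarchy. Because this hierarchy collapses so quickly, a few colors remove almost all of the ramp cost: in our model, four colors bring a scalar Reduce on 512 PEs within 24 cycles of the distance.

The improvement comes from charging depth to each PE separately. Recurrence (2) does so with the same trees that Auto-Gen already considers, which makes Cascade a natural candidate for evaluation on hardware.
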